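# Square-root-sum hardness for Steiner trees with bounded edge-length

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the exact complexity, on rational input, of the *Steiner tree problem with minimum number of Steiner points and bounded edge-length* (STP-MSPBEL). Lin and Xue argued that the problem is in NP because a guessed topology can be tested in polynomial time. We prove that in the plane this test, with the numbers of degree-2 Steiner points written in binary, is at least as hard as the square-root sum problem, which is not known to be in NP. We also prove that in every fixed dimension $d\ge 8$, STP-MSPBEL itself is square-root-sum hard under zero-error randomized reductions, and is in NP only if the square-root sum problem is. The planar problem without a prescribed topology is left open.

*Keywords:* Computational complexity; Steiner trees; Bounded edge-length; Sums of square roots; Linkages

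## 1. Introduction

Let $P$ be a finite set of terminals in Euclidean space and let $R>0$. The STP-MSPBEL problem is to connect $P$ by a tree with edges of length at most $R$, using as few additional vertices (*Steiner points*) as possible. It models the placement of relays with limited range. Lin and Xue [9] introduced the planar problem, stated that it is NP-complete, and gave a 5-approximation. The ratio has since been improved [4,5], and exact algorithms have been found [2,16].

We are concerned with membership in NP. The argument in [9] guesses a topology and appeals to [13] for a polynomial time test of whether it can be realized. Even two terminals may need exponentially many Steiner points. A guessed topology must therefore record each path of degree-2 Steiner points by a count written in binary. Such counts are also used in [3,16].

For the classical Steiner tree problem, membership in NP meets a well-known obstacle: one must compare a sum of square roots with an integer. The complexity of this comparison has been open since 1976 [7]. It lies in the counting hierarchy [1,10], but neither direction of the comparison is known to be in NP. STP-MSPBEL appears to avoid the obstacle, since its objective is a count and no lengths are ever added.

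We show that the obstacle arises nevertheless. Testing a prescribed topology with binary counts is square-root-sum hard in the plane. In each fixed dimension $d\ge8$, so is STP-MSPBEL itself, under zero-error randomized reductions and with fewer Steiner points than terminals.

To our knowledge, no hardness result was known for a prescribed topology. The closest results need more freedom. The reduction of square-root sums to semidefinite feasibility [8] uses a linear inequality to add the roots. The hardness of realizing linkages [14] uses rigid bars and cycles. Here the graph is a tree, and its edge lengths are only bounded from above.

We borrow two ideas. An antiparallelogram linkage acts on a circle by a Möbius transformation (see [15]), and positive tensions in equilibrium certify that a system of cables is taut (see [6]).

Section 2 treats prescribed topologies in the plane. Section 3 treats STP-MSPBEL in fixed dimension, and Section 4 states what remains open.

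## 2. Hardness of testing a topology in the plane

All numbers are written in binary, and time is measured on a Turing machine. We consider three decision problems.

**Problem 1** (*Square-root sum*). Given positive integers $a_1,\dots,a_n,k$, is $\sum_l\sqrt{a_l}\ge k$?

**Problem 2** (*STP-MSPBEL in $\mathbb R^d$*). Given a finite set $P\subset\mathbb Q^d$ and an integer $B$, is there a tree on $P$ and at most $B$ further points of $\mathbb R^d$ whose edges have length at most 1?

**Problem 3** (*Prescribed topology*). We are given a tree whose leaves are fixed at distinct points of $\mathbb Q^2$, and a positive integer $\ell_e$ for each edge $e$. Can the inner vertices be placed in the plane so that every edge $e$ has length at most $\ell_e$?

In Problem 3, the edge $e$ stands for a path with $\ell_e-1$ Steiner points of degree 2. Edges may cross and vertices may coincide.

**Theorem 4.** *Problem 1 has a polynomial time many-one reduction to Problem 3, using trees with $O(n)$ vertices in which all inner vertices have degree 3.*

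Until the end of the proof we allow rational bounds and repeated terminals. We identify the plane with $\mathbb C$ and call the points of $\mathbb Q(i)$ rational.

A *chain* is a tree, together with a *reference placement*, of the following form. It has a path $v_0,\dots,v_N$ starting at a terminal $v_0$. Each $v_j$ with $j\ge1$ has one more neighbor $o_j$, its *anchor*. An anchor is either a terminal or an inner vertex joined to two terminals. All terminals are rational. In the reference placement each edge has positive rational length, and this length is its bound.

We use the same letter for a vertex and its reference position. Let $u_j$ and $d_j$ be the unit vectors along $v_j-o_j$ and $v_j-v_{j-1}$. The chain is *taut* if

- (T1) $d_{j+1}$ is a positive combination of $d_j$ and $u_j$ for $1\le j<N$;
- (T2) whenever $o_j$ is joined to terminals $t,t'$, the vector $u_j$ is a positive combination of $o_j-t$ and $o_j-t'$.

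**Lemma 5.** *Suppose that a placement of a taut chain obeys all bounds and puts $v_j$ at $v_j'$. Then $\langle v_j'-v_j,u_j\rangle\le0$ and $\langle v_j'-v_j,d_j\rangle\le0$ for $j\ge 1$.*

**Proof.** Let $pq$ be an edge and let $u$ be the unit vector along $q-p$. Its bound gives $\langle q'-p',u\rangle\le\langle q-p,u\rangle$, that is,
$$\langle q'-q,u\rangle\le\langle p'-p,u\rangle .$$
Terminals do not move, so (T2) gives $\langle o_j'-o_j,u_j\rangle\le0$. The first inequality follows. The second follows by induction on $j$, using (T1). □

We store a number at the end of a chain. A *frame* is a coordinate $(z-o)/\rho$, or its complex conjugate, with $o$, $\rho$ and $|\rho|$ rational. A chain has *value* $y=\tan(\psi/2)>0$ in a frame if, in that frame, $o_N=0$ and $v_N=e^{i\psi}$ with $0<\psi<\pi$. For $N=0$, the point $o_0$ is just the origin of the frame.

The *start angle* of the edge $v_{j-1}v_j$ is $\arg(-d_j/u_{j-1})$, and its *end angle* is $\arg(-d_j/u_j)$. Condition (T1) holds at $v_j$ whenever the end angle $\beta$ of the arriving edge and the start angle $\alpha$ of the leaving edge satisfy
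$$0<\beta<\alpha<\pi. \tag{1}$$
A chain has *type $c$* if $N=0$ or its last end angle lies in $(0,c\psi]$.

An *$a$-angle* is an angle whose cosine is rational and whose sine is a rational multiple of $\sqrt a$. These angles form a group, which contains $2\arctan(t\sqrt a)$ for every rational $t$. With $\kappa=1/100$, put
$$\sigma(\gamma)=\frac{1+\kappa^2-2\kappa\cos\gamma}{1-\kappa^2},\qquad g(\gamma)=\frac{2\kappa\sin\gamma}{1+\kappa^2-2\kappa\cos\gamma}.$$

**Lemma 6.** *A taut chain of value $y\le1/100$ can be extended by $O(1)$ vertices to a taut chain, with a new frame, in each of the following ways.*

(a) *If it has type 1.4 and $p\in[4y,5y]$ is rational, the new chain has type 0.6 and value*
$$\frac{3p+(1+4p^2)y}{2(1+p^2)}\in[6y,9y].$$

(b) *If it has type 0.6 and $\mu\in[0.9,1)$ is rational, the new chain has type 1.4 and value $\mu y$.*

(c) *If it has type 0.6 and $\gamma\in(0,y/100]$ is an $a$-angle, the new chain has type 1.4 and value $\sigma(\gamma)(y-g(\gamma))\in[0.9y,y]$.*

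**Proof.** We first describe the antiparallelogram step. Let $v=o+u$, where $|u|=1$, and let $|h|=1$ and $0<L\ne1$. Put
$$o^+=o-Lh,\qquad u^+=\frac{u+Lh}{1+L\bar hu},\qquad v^+=o^++u^+. \tag{2}$$
Then $|u^+|=1$ and $v^+-v=-Luu^+\bar h$. Thus the edge $vv^+$ has length $L$, start angle $\arg(u^+/h)$ and end angle $\arg(u/h)$. Moreover,
$$\tan\frac{\arg(u^+/h)}2=\frac{1-L}{1+L}\,\tan\frac{\arg(u/h)}2. \tag{3}$$
Below, $u=e^{i\psi}$ is the last vertex of the given chain. We use the concavity of $\arctan$ and the bounds $1.99t\le2\arctan t\le2t$ for $0\le t\le0.1$.

(a) Apply (2) with $L=3$ and $h=(1+ip)/(1-ip)$. The new anchor is a terminal. Let $t=(p-y)/(1+py)\ge2.99y$. By (3), the start angle is $2\arctan(t/2)>1.4\psi$, so (1) holds. The end angle is $-2\arctan t$.

As the new frame take the conjugate of $(z-o^+)/\rho$, where $\rho=h(1+2ip)/(1-2ip)$. The end angle becomes $2\arctan t$, and the value is
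$$y^+=\frac{2p-t/2}{1+pt}=\frac{3p+(1+4p^2)y}{2(1+p^2)}.$$
Since $t/y^+\le 2(p-y)(1+p^2)/(3p+y)<0.51$, the new chain has type 0.6.

(b) Apply (2) with $h=1$ and $L=(1-\mu)/(1+\mu)$, and move the origin to the new terminal anchor. By (3) the value is $\mu y$. The start angle is $2\arctan(\mu y)\ge0.9\psi$ and the end angle is $\psi$. This gives both (1) and the type.

(c) Let $\omega=e^{i\gamma}$. Choose rational points $h_1=e^{i\chi_1}$ and $h_2=e^{i\chi_2}$, and an $a$-angle $\alpha$, with
$$\chi_1\in[1.7\psi,1.8\psi],\qquad\chi_2\in[2.1\psi,2.2\psi],\qquad\alpha\in[1.25\psi,1.3\psi].$$
Define $\theta$ by $e^{-i\theta}=(1-\kappa\omega)/(1-\kappa\bar\omega)$. It is an $a$-angle with $0<\theta<\gamma$. The numbers
$$L_1=\frac{\kappa\sin\chi_2}{\sin(\chi_2-\chi_1)},\quad L_2=\frac{\kappa\sin\chi_1}{\sin(\chi_2-\chi_1)},\quad L_3=\frac{\sin\theta}{\sin(\alpha+\theta)},\quad\rho=\frac{\sin\alpha}{\sin(\alpha+\theta)}$$
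are positive and rational. They satisfy
$$L_1h_1-L_2h_2=\kappa,\qquad \rho e^{-i\theta}+L_3e^{i\alpha}=1. \tag{4}$$
Let $u^+=(u+\kappa\bar\omega)/(1+\kappa\omega u)=e^{i\psi^+}$. By (3) with $h=\bar\omega$, we have $0.97\psi\le\psi^+\le\psi$.

Append four path vertices, numbered 1 to 4 in the table. The second row is step (2), and the fourth row uses (4).

| Anchor | Vertex | Length of path edge | Start angle | End angle |
|---|---|---|---|---|
| $o_1=-L_1h_1\omega$ | $o_1+u$ | $L_1$ | $\chi_1+\gamma-\psi$ | $\chi_1+\gamma-\psi$ |
| $o_2=o_1-\kappa\bar\omega$ | $o_2+u^+$ | $\kappa$ | $\psi^++\gamma$ | $\psi+\gamma$ |
| $o_3=o_2-L_2h_2\bar\omega$ | $o_3+u^+$ | $L_2$ | $\chi_2-\gamma-\psi^+$ | $\chi_2-\gamma-\psi^+$ |
| $o_4=o_3$ | $o_4+\rho e^{-i\theta}u^+$ | $L_3$ | $\alpha$ | $\alpha+\theta$ |

Divided by $\psi$, the angles in the four rows lie in $[0.7,0.81]$, $[0.97,1.01]$, $[1.09,1.23]$ and $[1.25,1.31]$. Hence (1) holds throughout.

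By (4), the terms of $o_3$ containing $\sin\gamma$ cancel, and $o_3=-2L_1h_1\cos\gamma$ is rational. We make $o_3$ and $o_4$ terminals.

Join $o_1$ to new terminals at $0$ and $o_3$. The vectors from these terminals to $o_1$ are $-L_1h_1\omega$ and $L_1h_1\bar\omega$. Their arguments $\chi_1+\gamma-\pi$ and $\chi_1-\gamma$ differ by less than $\pi$ and enclose $\psi$, so (T2) holds. Similarly, join $o_2$ to new terminals at $o_3+2L_2h_2\cos\gamma$ and $o_3$. The two vectors are $-L_2h_2\omega$ and $L_2h_2\bar\omega$, and they enclose $u^+$. All edge lengths are rational.

In the frame $(z-o_4)/\rho$ the last vertex is $w=e^{i(\psi^+-\theta)}$. We have $0.96\psi\le\psi^+-\theta\le\psi$, which gives the type and the range of the value. Finally, $y=i(1-u)/(1+u)$, and the new value is
$$i\,\frac{1-w}{1+w}=i\,\frac{(1+\kappa^2)(1-u)+2\kappa(\omega u-\bar\omega)}{(1-\kappa^2)(1+u)}=\sigma(\gamma)\bigl(y-g(\gamma)\bigr).\qquad\square$$

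**Proof of Theorem 4.** Let $S_l=\sqrt{a_1}+\dots+\sqrt{a_l}$, and put
$$y_0=100^{-n-1},\qquad C_0=10^{-4}y_0\Big/\Big(k+\sum_l a_l\Big).$$
Start with the single terminal $(1+iy_0)/(1-iy_0)$. After stage $l$ we will have a taut chain of type 1.4 and value
$$y=A-CS_l,\qquad A,C\in\mathbb Q,\quad 5^{-l}C_0\le C\le C_0. \tag{5}$$
For $l=0$, take $A=y_0$ and $C=C_0$. Fig. 1 describes stage $l$. There $m(p)=(1+4p^2)/(2+2p^2)$ is the coefficient of $y$ in Lemma 6(a).

> **Step 1.** Apply (a) with some $p_1\in[4y,5y]$, obtaining the value $y_1$.
>
> **Step 2.** Choose a rational $p_2\in[4y_1,4.5y_1]$ and put $C^*=m(p_1)m(p_2)C$.
>
> **Step 3.** Choose an $a_l$-angle $\gamma\in(0,y_0/100]$ such that $\mu=g(\gamma)/(C^*\sqrt{a_l})$ lies in $[0.9,1)$.
>
> **Step 4.** Apply (b) with $\mu$, then (a) with $p_2$, then (c) with $\gamma$.

Fig. 1. Adding one square root.

Throughout the construction the value lies between $y_0$ and $81^ny_0<1/100$. On $[0,y_0/100]$ we have $1/100\le g'\le1/10$, while $C^*\sqrt{a_l}\le10^{-4}y_0$. So the real angles meeting the inequalities of Step 3 form an interval of length at least $C^*$.

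The number $\mu$ is rational, and $p_2\in[4\mu y_1,5\mu y_1]$, so Step 4 is legal. Just before (c), the value is $A'-\mu C^*S_{l-1}$ with $A'$ rational. After (c), it is $\sigma(\gamma)(A'-\mu C^*S_l)$. Since $m(p_1),m(p_2)\in[1/2,1]$ and $\mu,\sigma(\gamma)\in[0.9,1]$, this restores (5).

Each freely chosen parameter ranges over an interval of length $2^{-\mathrm{poly}}$, whose endpoints can be approximated in polynomial time. We choose these parameters (for angles, the rational $t$ in the arctangent formula) with a fixed polynomial number of bits. The new $C$ equals $\sigma(\gamma)g(\gamma)/\sqrt{a_l}$, so the sizes of $C$ and $\mu$ do not accumulate. The number $A$ and the frame are updated by affine maps with coefficients of polynomial size. Hence the construction takes polynomial time.

Now work in the last frame. Let $y^*=A-Ck=\tan(\psi^*/2)$. Then $|y-y^*|\le10^{-4}y_0$, so $\psi,\psi^*\in(0,0.03)$. Also, $S_n\ge k$ if and only if $\psi\le\psi^*$. Join $v_N=e^{i\psi}$ to the rational terminal $z=e^{i\psi^*}-i$ by an edge with bound 1.

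If $\psi\le\psi^*$, the reference placement is feasible, since
$$|v_N-z|^2-1=2(\sin\psi-\sin\psi^*)+|e^{i\psi}-e^{i\psi^*}|^2\le-(\psi^*-\psi)+(\psi^*-\psi)^2\le0.$$
Conversely, take any feasible placement. The arguments of $u_N$ and $d_N$ are $\psi$ and $\psi+\beta-\pi$, where $0<\beta\le1.4\psi$. Thus $-i$ is a positive combination of these vectors, and Lemma 5 gives $\operatorname{Im}v_N'\ge\sin\psi$. The last edge gives $\operatorname{Im}v_N'\le\sin\psi^*$. Therefore $\psi\le\psi^*$.

Finally, scale the instance so that all bounds are integers. Replace each terminal $t$ by an inner vertex joined, with bounds 1, to two terminals $t\pm w$, where $w$ is a rational unit vector. This forces the vertex to lie at $t$. The vectors $w$ can be chosen in turn so that all terminals are distinct. □

## 3. Hardness of STP-MSPBEL in fixed dimension

We now let the topology be free and work in $\mathbb R^8$, with standard basis $e_1,\dots,e_8$. Groups of ten terminals will force the Steiner points to form an almost straight path. Each inner point of the path can move on a small circle, and each edge lets the circle parameter advance by a square root.

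We use the following result [11,12]: a representation of a positive integer as a sum of four squares can be found by a zero-error randomized algorithm in expected polynomial time. The same then holds for positive rationals. This is our only use of randomness.

Let $q=1+1/(4n)$ and $\xi=\xi_0/n^2$, where $\xi_0>0$ is a sufficiently small absolute rational constant. The constants in the $O$-notation are absolute and do not depend on $\xi_0$.

**Lemma 7.** *From an instance of Problem 1 one can compute in polynomial time either its answer, or rationals $K$ and $\lambda,b_1,\dots,b_N>0$, with $N\ge2$, having the following properties. For $\theta_j=\sqrt{b_j}$ and $S=\sum_j\theta_j$,*
$$\theta_j=\lambda q^{-2j}(1+O(\xi)),\qquad S\le\xi,\qquad|S-K|\le\xi\theta_N,$$
*and the answer is YES if and only if $S\ge K$.*

**Proof.** Divide both sides of the given inequality by $2\sum_l a_l$. Its terms become numbers $\alpha_l\le1/2$ with rational squares. Choose a polynomially bounded $m\ge2$ with $(2/3)^{m-1}\le\xi\min_l\alpha_l$, and let $N=nm$.

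Give position $j$ the weight $q^{-2j}$, and reserve the positions $j\equiv l\pmod n$ for $\alpha_l$. The first of these has weight at least $1/2$. Successive ones have weight ratio $q^{2n}\in[3/2,2]$.

Start from a rational in $[(1-\xi)\alpha_l,\alpha_l]$ and scan the reserved positions in order. Whenever the weight is at most the remainder, select the position and subtract its weight. After each position, the remainder is less than that position's weight. So the selected weights have a sum $\sigma_l\in[(1-2\xi)\alpha_l,\alpha_l]$.

Put $\theta_j=q^{-2j}\alpha_l/\sigma_l$ at the selected positions. These terms add up to $\alpha_l$. At every other position put $\theta_j=q^{-2j}$, and add this rational to the right-hand side. Then multiply everything by a rational $\lambda$ that makes $S\le\xi$. An approximation of $S$ to polynomially many bits either decides whether $S\ge K$ or certifies that $|S-K|\le\xi\theta_N$. □

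For even $j$, let $F_j=\{\pm e_3,\dots,\pm e_7\}$. For odd $j$, let $F_j$ be the mirror image of $F_0$ in the hyperplane orthogonal to $e_3+\dots+e_7$.

**Lemma 8.** *There is a constant $\eta_0>0$ with the following property. Suppose that $|o_j-o_{j-1}-e_8|\le\eta_0$ for $1\le j\le N$. Let the group $P_j$ consist of one terminal within distance $\eta_0$ of $o_j+f$ for each $f\in F_j$. Then any two terminals are more than 1 apart, and ten terminals lie in a ball of radius 1 only if they form a group.*

**Proof.** For small $\eta_0$, the terminals in a ball of radius 1 belong to at most three consecutive groups. Distances and radii of smallest enclosing balls are continuous. It therefore suffices to treat the groups $je_8+F_j$, $j\in\mathbb Z$. The first claim holds because $F_0$ and $F_1$ are disjoint and distinct points of one group are at least $\sqrt2$ apart.

By shifting indices, assume that the ball has center $z+se_8$, where $z\perp e_8$ and $|s|\le1/2$. It contains $je_8+f$ exactly when
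$$2\langle z,f\rangle\ge|z|^2+(s-j)^2.$$
If $z=0$, it meets only group 0. If $z\ne0$, it contains at most one point of each opposite pair, hence at most five points of group 0. A point of group $j\ne0$ in the ball has $\langle z/|z|,f\rangle\ge|s-j|\ge1/2$.

For $s\ne0$, only one such group can occur, and it contributes at most four points by Bessel's inequality. For $s=0$, the groups $\pm1$ contribute at most one point each. The total is at most nine. □

Take the data of Lemma 7. We will repeatedly need a rational vector of prescribed length near a given one. Let $u,\tilde w$ be rational vectors of squared length $1+O(\xi)$, with the sign of $u$ chosen so that $\langle u,\tilde w\rangle\le0$. Reflecting $u$ in the hyperplane orthogonal to $u-\tilde w$ gives
$$w=\tilde w-\frac{|u|^2-|\tilde w|^2}{|u-\tilde w|^2}(u-\tilde w). \tag{6}$$
This vector is rational, lies in the span of $u$ and $\tilde w$, and satisfies $|w|=|u|$ and $|w-\tilde w|=O(\xi)$.

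*The circles.* Choose a rational $\tau_0\in[\xi,2\xi]$, and define $\tau_j$ by
$$\tau_{j-1}\tau_j=\frac{b_j}{4+b_j}.$$
The $b_j$ decrease and $b_1\le\xi^2$, so $0<\tau_j\le2\xi$ for all $j$. Each equation $\tau_{j-1}=\tau_j$ holds for at most one $\tau_0$. By trying $N+1$ values, we can ensure that none of them holds.

For a rational $\varepsilon>0$, put
$$A_j=\varepsilon q^j(e_1+\tau_je_3),\qquad B_j=\varepsilon q^j\bigl(e_2+(-1)^j\tau_je_4\bigr),\qquad c_j=\langle B_{j-1},B_j\rangle .$$
Then $|A_j|=|B_j|$, every $A_j$ is orthogonal to every $B_l$, and
$$c_j=\varepsilon^2q^{2j-1}(1-\tau_{j-1}\tau_j),\qquad\langle A_{j-1},A_j\rangle=c_j(1+b_j/2).$$
Since $\tau_{j-1}\neq\tau_j$, there is a unique $\delta_j$ in the span of $e_1,e_3$ with
$$2\langle\delta_j,A_{j-1}\rangle=|A_{j-1}|^2-c_j,\qquad2\langle\delta_j,A_j\rangle=c_j-|A_j|^2 .$$
It is rational and proportional to $\varepsilon$. Fix $\varepsilon$, with polynomially many bits, so that all $|A_j|$ and $|\delta_j|$ are at most $\xi$.

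By four squares and (6), find a rational vector in the span of $e_5,\dots,e_8$ that has squared length $1-|\delta_j|^2$ and lies within $O(\xi)$ of $e_8$. Adding $\delta_j$ to it gives a rational unit vector $\Delta_j$.

With $s(x)=1/(1+x^2)$, define
$$z_j(x)=\Delta_1+\dots+\Delta_j+s(x)A_j+xs(x)B_j,\qquad x\in\mathbb R\cup\{\infty\}.$$
This is a circle of radius $r_j=|A_j|/2$ with a rational center, on which $z_j(0)$ and $z_j(\infty)$ are antipodal. Write $s=s(x)$ and $s'=s(x')$. Expanding the square gives
$$\begin{aligned}\varphi_j(x,x')&:=|z_j(x')-z_{j-1}(x)|^2-1\\&=c_j\bigl(s+s'-(2+b_j)ss'-2xx'ss'\bigr)\\&=c_j\,ss'\bigl((x'-x)^2-b_j\bigr).\end{aligned}\tag{7}$$

*The terminals.* Let $o_0=z_0(0)$ and $o_N=z_N(K)$, and take $P_j=o_j+F_j$ for $j=0,N$.

For $0<j<N$, let $o_j$ be the center of the $j$th circle, and let $W_j$ be the orthogonal complement of $A_j,B_j$. Fix a rational constant $\eta\in(0,0.4)$, at most $\eta_0/4$, with $\sqrt{1-\eta^2}$ rational. For $f\in F_j$, put
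$$\hat f=\sqrt{1-\eta^2}\,f\pm\eta e_8,$$
with the plus sign for one opposite pair of $F_j$ and the minus sign for the other four pairs.

The projection of $\hat f$ to $W_j$ is rational and within $O(\xi)$ of $\hat f$. Since $W_j$ contains $e_5,\dots,e_8$, four squares and (6) give a rational $w_f\in W_j$ with
$$|w_f|^2=1-r_j^2,\qquad |w_f-\hat f|=O(\xi).$$
Let $P_j=\{o_j+w_f:f\in F_j\}$. Every point of the $j$th circle is at distance exactly 1 from every point of $P_j$.

The convex hull of the vectors $\hat f$ contains $\pm\eta e_8$ and $\eta F_j$. It therefore contains the ball of radius $\eta/\sqrt6$ about the origin in the span of $e_3,\dots,e_8$. Unit vectors of $W_j$ are within $O(\xi)$ of this span. Hence each $w\in W_j$ satisfies $\langle w,w_f\rangle\le-\eta|w|/4$ for some $f$. Consequently, if $w\in W_j$, $y\perp W_j$, and $o_j+y+w$ is within distance 1 of all of $P_j$, then
$$|y|^2+|w|^2\le r_j^2-\eta|w|/2. \tag{8}$$

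Our instance is $P=P_0\cup\dots\cup P_N$, with $B=N+1$. All its coordinates have polynomial size, and Lemma 8 applies to it.

**Lemma 9.** *This instance of Problem 2 has answer YES if and only if $S\ge K$.*

**Proof.** Suppose that $S\ge K$, and note that $K>0$. Put $x_j=(K/S)(\theta_1+\dots+\theta_j)$ and join a Steiner point at $z_j(x_j)$ to all of $P_j$. By (7), consecutive Steiner points are within distance 1. This gives a feasible tree.

Now suppose that $S<K$ and that a feasible tree exists. By Lemma 8, each of the $10(N+1)$ terminals has a Steiner neighbor, and no point is within distance 1 of more than ten terminals. So there are exactly $N+1$ Steiner points $v_0',\dots,v_N'$, and the terminals within distance 1 of $v_j'$ are exactly those of $P_j$. In particular, all terminals are leaves.

We have $v_0'=o_0$ and $v_N'=o_N$, and $|v_j'-o_j|\le r_j$ by (8) for the other $j$. Thus only consecutive Steiner points can be adjacent. Since the tree is connected,
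$$|v_j'-v_{j-1}'|\le1\qquad(1\le j\le N). \tag{9}$$

For comparison, put $x_j=\theta_1+\dots+\theta_j$ for $j<N$, put $x_N=K$, and let $v_j=z_j(x_j)$. Evaluate each $\varphi_j$ and its derivatives at $(x_{j-1},x_j)$. Then $\varphi_j=0$ for $j<N$, and $0<\varphi_N=O(\xi)c_N$. By (7) and Lemma 7, for all $j$,
$$\frac{\partial\varphi_j}{\partial x}=-2c_j\theta_j(1+O(\xi))=-\frac{2\varepsilon^2\lambda}{q}(1+O(\xi)).$$
Choose weights $\omega_j=1+O(\xi)$ for which $\omega_j\,\partial\varphi_j/\partial x$ is independent of $j$. Consider the convex function
$$\Phi(p_0,\dots,p_N)=\frac12\sum_{j=1}^N\omega_j\bigl(|p_j-p_{j-1}|^2-1\bigr).$$
We have $\Phi(v)>0$, while (9) gives $\Phi(v')\le0$. We will show that $\Phi(v')\ge\Phi(v)$.

Fix $0<j<N$. The gradient of $\Phi$ with respect to $p_j$, taken at $v$, is
$$G_j=\omega_j(v_j-v_{j-1})+\omega_{j+1}(v_j-v_{j+1}).$$
Every edge vector $v_l-v_{l-1}$ is $e_8+O(\xi)$, so $|G_j|=O(\xi)$. Since $\varphi_j=0$, equation (7) gives $\partial\varphi_j/\partial x'=-\partial\varphi_j/\partial x$. By the choice of the weights, $G_j$ is therefore orthogonal to the tangent of the circle at $v_j$. Thus
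$$G_j=-\Omega_j(v_j-o_j)+g_j,\qquad g_j\in W_j,\quad|g_j|=O(\xi).$$

We compute $\Omega_j$. Let $p=v_{j\pm1}$, let $x$ be its circle parameter, and let $c,b,\varphi$ be the quantities in (7) for the edge $v_jp$. Averaging (7) over the antipodal points $z_j(0)$ and $z_j(\infty)$ gives
$$r_j^2+|o_j-p|^2-1=c\,(1-b\,s(x))/2.$$
Hence
$$\langle v_j-p,\,v_j-o_j\rangle=r_j^2+\frac\varphi2-\frac{c\,(1-b\,s(x))}4=r_j^2\bigl(1-q^{\pm1}+O(\xi)\bigr).$$
It follows that
$$\Omega_j=q+q^{-1}-2+O(\xi)\ge\frac1{20n^2}-O(\xi).$$
For small enough $\xi_0$, we obtain $\Omega_j>0$ and $|g_j|\le\eta\Omega_j/4$.

Write $v_j'=o_j+y+w$ as in (8). Then
$$\langle v_j-o_j,\,v_j'-v_j\rangle=\langle v_j-o_j,y\rangle-r_j^2\le\frac{|y|^2-r_j^2}2\le-\frac{\eta|w|}4 .$$
Therefore $\langle G_j,v_j'-v_j\rangle\ge(\eta\Omega_j/4-|g_j|)\,|w|\ge0$. The two placements agree at $j=0$ and $j=N$. Convexity now gives $\Phi(v')\ge\Phi(v)$, a contradiction. □

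The answer does not change when the instance is placed in $\mathbb R^d$ with $d>8$, because orthogonal projection lengthens no edge. The construction is correct for every choice of the four-square representations, so a nondeterministic machine may guess them. This establishes our second result.

**Theorem 10.** *For every fixed $d\ge8$, Problem 1 has a zero-error randomized many-one reduction, running in expected polynomial time, to Problem 2 in $\mathbb R^d$ with $B=|P|/10$. If Problem 2 in $\mathbb R^d$ belongs to NP, then so does Problem 1.*

## 4. Conclusions

We have shown that a tree with only upper bounds on its edge lengths can add square roots exactly. A polynomial time test for planar topologies with binary counts, which is the test called for by the argument in [9], would put the square-root sum problem in P. In any fixed dimension $d\ge8$, every proof that STP-MSPBEL is in NP would put the square-root sum problem in NP.

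We have not shown that the planar STP-MSPBEL problem itself is square-root-sum hard. The trees of Section 2 are not designed to be optimal for their terminals, and a verifier that handles only optimal topologies is not ruled out. Whether Theorem 10 holds for $2\le d\le7$ remains open, as does the planar case of a prescribed topology with counts written in unary.
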